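\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\td}{\operatorname{td}}

\begin{document}

\title{Most Developable and Constant Curvature Surfaces Are Not DNNs' Decision Boundaries, for Any Smooth Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Shen gave conditions under which a deep neural network (DNN) has a developable decision boundary, and asked about boundaries of constant curvature. We prove lower bounds that limit all such constructions, even if every neuron may choose its own smooth activation function. A developable surface in 3D depends on two arbitrary functions of one variable. We show that a developable decision boundary can carry one of them, but never both. As a result, the developable surface defined by two generic polynomials of degree $m$ needs at least $\sqrt m-4$ neurons, and there is an explicit developable surface of which no network produces any piece. We then show that the decision boundaries of $N$-neuron networks with nonzero constant Gaussian curvature, or with constant mean curvature, carry no arbitrary function at all: at most $2(N+3)^2$ of their Taylor coefficients are algebraically independent.
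\end{abstract}

\section{Introduction}

The curvature of a decision boundary is often something one wants to control. It is penalized to make classifiers robust \cite{Moosavi19}, and networks are trained so that their zero sets are developable or minimal surfaces \cite{King26}. Two questions arise. Which networks have decision boundaries of a prescribed curvature? And among all surfaces of that curvature, how many are decision boundaries?

Liu and Shen \cite{LiuShen} studied the first question for a general increasing activation function. They found conditions on the weights that make the boundary flat or developable, and left constant curvature for future work. All boundaries obtained from their conditions are cylinders. One may hope that more depth, better conditions or well chosen activations would reach the remaining developable surfaces. These surfaces are described by only two functions of one variable, whereas a network may use a new function of one variable at each neuron. Surfaces of constant curvature are also described by two such functions.

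We address the second question, and show that this hope fails. Our contributions are the following.
\begin{itemize}
\item A developable hypersurface in $\R^d$, $d\ge3$, depends on $d-1$ arbitrary functions. We prove that networks can realize exactly one. The cylinders of \cite{LiuShen} therefore already have the largest possible number. In 3D we obtain a lower bound on the number of neurons, and an explicit developable surface that no network produces.
\item For nonzero constant Gaussian curvature and for constant mean curvature in 3D, we prove that networks realize neither of the two arbitrary functions. With $N$ neurons only $O(N^2)$ free constants remain.
\end{itemize}
The results concern exact representation of an arbitrarily small piece of surface. They put no restriction on depth, weights or the choice of smooth activations.

Section \ref{sec:related} reviews earlier work, and section \ref{sec:prelim} fixes the network model and recalls the geometry and algebra we need. Section \ref{sec:dev} treats developable boundaries, and section \ref{sec:const} treats constant curvature. All proofs are collected in section \ref{sec:proofs}, which is followed by open problems.

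\subsection{Related work}\label{sec:related}

\cite{LiuShen} expresses the curvatures of a decision boundary through the network parameters and derives the sufficient conditions mentioned above. Converse results are known for small architectures. \cite{HasanisLopez} classifies the surfaces $h_1(x)+h_2(y)+h_3(z)=0$ of constant Gaussian curvature, which is a case of three neurons. \cite{Seo} studies developable graphs of one-hidden-layer networks with a common analytic activation. It classifies the conical ones and shows that three neurons never give a tangent developable.

Our question is also a relative of Hilbert's 13th problem; see the survey \cite{Vitushkin}. With merely continuous activations every continuous function on a cube is a network \cite{Kolmogorov}. With smooth activations this is false, by Hilbert's count of Taylor coefficients. \cite{Ostrowski} gives an explicit counterexample by showing that it satisfies no algebraic partial differential equation (PDE), and \cite{Filom} derives algebraic PDEs for smooth neural networks. These arguments do not apply here. Our surfaces satisfy an algebraic PDE of second order, and have only about $2m$ free Taylor coefficients up to order $m$, against about $Nm$ for a network.

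The closest works we know of are \cite{Stepanova,Beloshapka}. \cite{Stepanova} constructs differentially algebraic functions that are not superpositions of analytic functions of one variable and addition. \cite{Beloshapka} shows that the solutions $h_3(h_1(x)+h_2(y))$ of the heat, Liouville and Korteweg--de Vries equations form finite-dimensional families. Both concern functions given explicitly by a superposition. A decision boundary need only be the zero set of one, so our lower bounds must exclude implicit representations as well. They also hold for every network size, with explicit dependence on it.

Three of our tools are borrowed. Linearization by K\"ahler differentials is due to \cite{Johnson}. Lemma \ref{lem:symbol} combines a count in the style of Bol's bound on the rank of a web \cite{PereiraPirio} with the standard argument that a characteristic variety does not depend on the filtration \cite{Coutinho}. The independence of Gamma functions used in Corollary \ref{cor:dev} is a known extension of H\"older's theorem \cite{Holder,HardouinSinger}, whose proof we recall.

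\section{Preliminaries}\label{sec:prelim}

\subsection{Feed-forward networks with arbitrary smooth activations}

A network with $N\ge1$ neurons and input $\bx\in\R^d$ is given by
\begin{equation}\label{eq:net}
u_j(\bx)=\bw_j\cdot\bx+\sum_{i<j}w_{ji}\,\sigma_i(u_i(\bx))+w_{j0}\quad(1\le j\le N+1),\qquad f=u_{N+1}.
\end{equation}
The parameters are real, and $\sigma_1,\dots,\sigma_N$ are arbitrary $C^\infty$ functions of one variable. We work near a point $\bp$, so $\sigma_i$ need only be defined near $u_i(\bp)$. The model includes fully-connected and residual networks, and smooth Kolmogorov--Arnold networks. A product costs two neurons, since $4uv=(u+v)^2-(u-v)^2$. For $d=3$ the number of parameters is
\[
n_w=4(N+1)+\tfrac12N(N+1)=\tfrac12(N+1)(N+8).
\]

The network \emph{produces} a smooth hypersurface $S$ at $\bp\in S$ if $f$ vanishes on $S$ near $\bp$ and $\nabla f(\bp)\neq0$. The curvature formulas of \cite{LiuShen} also require a nonzero gradient.

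\textbf{Remark.} For analytic activations, our statements that no network produces $S$ at any point do not depend on the gradient condition. Suppose $f\not\equiv0$ vanishes on a piece of $S$. Then some partial derivative of $f$, of order $\ge0$, vanishes on that piece and has nonzero gradient at one of its points. This derivative is a polynomial in the $\sigma_i^{(k)}(u_i)$, so it is again a network.

\subsection{Differential geometry and differential algebra}

\subsubsection{Developable hypersurfaces}

We call $S\subset\R^d$ \emph{developable} if exactly one principal curvature is nonzero at each point. After permuting coordinates, $S$ is locally a graph $x_d=z(x_1,\dots,x_{d-1})$ whose Hessian has rank one and has $z_{x_1x_1}\ne0$. The tangent hyperplane then depends only on $s=z_{x_1}$. Hence $S$ is the envelope of the hyperplanes
\[
x_d=sx_1+a_2(s)x_2+\dots+a_{d-1}(s)x_{d-1}+b(s).
\]
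We call $(a_2,\dots,a_{d-1},b)$ the \emph{profile} of $S$. Conversely, any $d-1$ smooth functions define a developable hypersurface wherever $\sum_i a_i''(s)x_i+b''(s)\neq0$.

In 3D we write the profile as $(a,b)$. The envelope is parameterized by
\begin{equation}\label{eq:dev}
\br(s,t)=(-\varphi_s,\ t,\ \varphi-s\varphi_s),\qquad \varphi=t\,a(s)+b(s),\qquad \varphi_{ss}\neq0 .
\end{equation}
Its rulings are the lines $s=\text{const}$, and its normal is $(s,a(s),-1)$.

\subsubsection{Surfaces of constant curvature}

Put $W=1+z_x^2+z_y^2$. The graph of $z(x,y)$ has Gaussian curvature $K\equiv c$, respectively mean curvature $H\equiv c$, when
\begin{align}
z_{xx}z_{yy}-z_{xy}^2&=cW^2,\label{eq:K}\\
(1+z_y^2)z_{xx}-2z_xz_yz_{xy}+(1+z_x^2)z_{yy}&=2cW^{3/2}.\label{eq:H}
\end{align}
By the Cauchy--Kovalevskaya theorem, both equations have local analytic solutions with arbitrary analytic data $z(x,0)$ and $z_y(x,0)$, provided $z_{xx}(x,0)\ne0$.

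\subsubsection{Transcendence degrees}

For a subset $A$ of a field of characteristic zero, $\td A$ is the largest number of elements of $A$ that are algebraically independent over $\Q$. Almost every $n$-tuple of real numbers has $\td=n$. A polynomial relation among power series also holds among their constant terms, so passing to constant terms cannot increase $\td$.

Analytic functions of $s$ are \emph{differentially independent} if they and all their derivatives are algebraically independent over $\R$. The \emph{differential transcendence degree} of a family is the largest number of differentially independent members \cite[Chapter II]{Kolchin}. This is what we mean by the number of arbitrary functions in the family.

\section{Lower bounds for producing developable decision boundaries}\label{sec:dev}

We begin with 3D inputs, pass to any dimension, and then give examples showing how much of the result can be improved.

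\subsection{3D input space}

A profile has $2m+2$ derivatives of order at most $m$. For a decision boundary, asymptotically at most half of them are free.

\begin{thm}\label{thm:dev}
If a network with $N$ neurons produces the surface \eqref{eq:dev} at $\br(s_0,t_0)$, then for every $m\ge0$,
\begin{equation}\label{eq:devbound}
\td\{a^{(i)}(s_0),\,b^{(i)}(s_0):0\le i\le m\}\le m+(N+4)^2 .
\end{equation}
The same bound holds for the Taylor series of the functions $a^{(i)},b^{(i)}$ at $s_0$.
\end{thm}

The geometric reason is as follows. Changing one activation adds a function that is constant on the level curves of that neuron. Changing the profile adds functions that are constant on the rulings. So the network can follow an arbitrary change of profile only if some neuron has the rulings as its level curves on $S$. The first such neuron must locate the rulings using earlier neurons, all of which cut across them. This forces a differential equation between $a$ and $b$.

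\begin{cor}\label{cor:dev}
Let $S$ be the surface \eqref{eq:dev}.

a) If $a,b$ are polynomials of degree $m\ge2$ whose coefficients are algebraically independent over $\Q$, then a network that produces $S$ at any point has at least $\sqrt m-4$ neurons.

b) If $a,b$ are analytic on an interval and their Taylor coefficients at one point are algebraically independent over $\Q$, then no network produces $S$ at any point.

c) No network produces, at any point with $s,y>0$, the envelope of the planes
\[
z=sx+\Gamma(s)\,y+\Gamma(s+\tfrac12).
\]
\end{cor}

The hypotheses of a) and b) hold with probability one if the coefficients are drawn independently from distributions with densities, scaled in b) so that the series converge.

\subsection{Higher-dimensional input space}

The number of profile functions grows with $d$, but the number available to a network does not.

\begin{thm}\label{thm:high}
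Let $d\ge3$. If a network produces an analytic developable hypersurface of $\R^d$ at some point, then the $d-1$ functions of its profile there have differential transcendence degree at most one.
\end{thm}

\subsection{Tightness of the bounds}

\begin{prop}\label{prop:tight}
Let $h$ be any smooth function.

a) The cylinder $x_d=h(x_1)$ is produced by one neuron.

b) The tangent developable $\gamma(\tau)+\theta\gamma'(\tau)$, $\theta>0$, of the curve $\gamma(\tau)=(\tau,\tau^2,h(\tau))$ is produced by six neurons.

c) If $a,b$ are polynomials of degree at most $m$, the surface \eqref{eq:dev} is produced, for $(s,t)$ in a dense open set, by one hidden layer of fewer than $2m^2$ neurons.

d) Near a given point, every network \eqref{eq:net} equals a fully-connected network without skip connections that has a single smooth activation $\sigma$ with $\sigma'>0$.
\end{prop}

The cylinders in a) have profile $(0,\dots,0,b)$, with $b$ arbitrary subject to $b''\ne0$. Thus Theorem \ref{thm:high} and the coefficient of $m$ in \eqref{eq:devbound} are optimal. By b), the conclusion cannot be strengthened to say that the boundary is a cylinder or a cone. By c), the number of neurons needed in Corollary \ref{cor:dev}a) lies between $\sqrt m-4$ and $2m^2$. By d), all these examples exist locally in the model of \cite{LiuShen}.

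\section{Lower bounds for producing decision boundaries of constant curvature}\label{sec:const}

\subsection{Constant Gaussian or mean curvature}

Three neurons produce any surface $z=h(x^2+y^2)$, and so pieces of spheres, pseudospheres and catenoids are decision boundaries. The next theorem shows that no family of such examples contains an arbitrary function.

\begin{thm}\label{thm:const}
Let $S$ be a smooth graph $z=z(x,y)$ with nonzero constant Gaussian curvature, or with constant mean curvature. If a network with $N$ neurons produces $S$ at the point above $(x_0,y_0)$, then
\[
\td\{\partial_x^i\partial_y^jz(x_0,y_0): i,j\ge0\}\le 2(N+3)^2 .
\]
The same bound holds for the Taylor series of these derivatives at $(x_0,y_0)$.
\end{thm}

In particular, if $z(x,y_0)$ is a polynomial of degree $m$ with algebraically independent coefficients, then $N\ge\sqrt{m/2}-3$. If it is a random power series in $x-x_0$ as above, then almost surely no $N$ suffices. There are explicit examples too.

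\begin{cor}\label{cor:const}
Let $z$ be the analytic solution of \eqref{eq:K} with $c\ne0$, or of \eqref{eq:H} with any $c$, on a disc around $(1,0)$, with $z(x,0)=\Gamma(x)$ and $z_y(x,0)=0$. No network produces the graph of $z$ at any point.
\end{cor}

\textbf{Remark.} Negative curvature is the delicate case, because a neuron may be constant along asymptotic curves. The theorem fails for the similar equation $z_{xx}z_{yy}-z_{xy}^2=-1$, which is solved by $z=xy+h(x)$ for every $h$. Our proof uses the fact that a surface of constant negative curvature is not ruled.

\subsection{Finite order of contact}

For a given network size, the obstruction is already visible in finitely many derivatives.

\begin{thm}\label{thm:contact}
Let $S$ be a surface from Corollary \ref{cor:dev}b), \ref{cor:dev}c) or \ref{cor:const}. For every $\bp\in S$ and $N$ there is an integer $k$ such that no $N$-neuron network with $\nabla f(\bp)\ne0$ has all derivatives of $f|_S$ of orders $0,\dots,k$ equal to zero at $\bp$. In particular, $N$ neurons with $C^k$ activations cannot produce $S$ at $\bp$.
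\end{thm}

\section{Proofs}\label{sec:proofs}

\subsection{Linearization of a network along its decision boundary}\label{sec:lin}

Let a network produce $S\subset\R^3$ at $\bp=\br(s_0,t_0)$, where $\br(s,t)$ is a regular parameterization. We replace all functions by their Taylor series. Thus $\sigma_j$ becomes a formal power series in $u_j-u_j(\bp)$, and our only hypotheses are
\begin{equation}\label{eq:hyp}
f\circ\br=0\ \text{ as a formal series},\qquad \nabla f(\bp)\ne0 .
\end{equation}
We allow the parameters and the coefficients of the $\sigma_j$ to lie in any ordered field $\cR\supseteq\R$. Only the proof of Theorem \ref{thm:contact} needs $\cR\ne\R$. Let $\cF$ be the fraction field of $\cR[[s-s_0,t-t_0]]$. From now on $u_j\in\cF$ and $\nabla u_j\in\cF^3$ denote the pre-activation and its ambient gradient, both composed with $\br$.

Let $\cD=\cF[\partial_s,\partial_t]$ be the ring of linear differential operators, and $\cD_k$ the operators of order at most $k$. A \emph{vector field} is an operator $\alpha\partial_s+\beta\partial_t$ with $\alpha,\beta\in\cF$. The principal symbol $\widehat Q\in\cF[\xi,\zeta]$ of $Q\in\cD$ is its part of highest order, with $\partial_s,\partial_t$ replaced by $\xi,\zeta$. Symbols are multiplicative. For an element $\omega$ of a left $\cD$-module, the symbols of the operators that annihilate $\omega$ are the homogeneous elements of an ideal $I(\omega)$, and
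\begin{equation}\label{eq:hilb}
\dim_\cF \cD_k\omega=\sum_{i=0}^k h(i),\qquad h(i)=\dim_\cF\big(\cF[\xi,\zeta]/I(\omega)\big)_i .
\end{equation}

Let $\cF_0\subset\cF$ be the field generated over $\Q$ by $s$, $t$ and the $n_w$ network parameters. In subsection \ref{sec:pfconst} we also adjoin $c$. This field is stable under $\partial_s$ and $\partial_t$. Let $\delta:\cF\to\Omega$ be the universal derivation vanishing on $\cF_0$, so that $\Omega$ is the $\cF$-vector space of K\"ahler differentials. One may think of $\delta$ as a variation of the surface and the activations with the weights held fixed. We use two standard facts.
\begin{itemize}
\item[(F1)] For $A\subset\cF$, the transcendence degree of $\cF_0(A)$ over $\cF_0$ equals the dimension of the $\cF$-span of $\delta A$ \cite[Theorem 16.14]{Eisenbud}.
\item[(F2)] $\Omega$ is a left $\cD$-module in which $\partial_s\delta F=\delta\partial_sF$ and $\partial_t\delta F=\delta\partial_tF$ for all $F\in\cF$ \cite{Johnson}.
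\end{itemize}

The variation of the $j$th activation is
\[
\eta_j=\delta\big(\sigma_j(u_j)\big)-\sigma_j'(u_j)\,\delta u_j\in\Omega .
\]

\begin{lemma}\label{lem:chain}
If $X$ is a vector field with $Xu_j=0$, then $X\eta_j=0$. Moreover, there are $c_{ji}\in\cF$ with
\begin{equation}\label{eq:chain}
\delta u_j-\nabla u_j\cdot\delta\br=\sum_{i<j}c_{ji}\eta_i\qquad(1\le j\le N+1).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$. By (F2) and the chain rule,
\begin{align*}
\partial_s\eta&=\delta\big(\sigma'(u)\,\partial_su\big)-\sigma''(u)(\partial_su)\,\delta u-\sigma'(u)\,\delta\partial_su\\
&=(\partial_su)\big[\delta(\sigma'(u))-\sigma''(u)\delta u\big].
\end{align*}
The same holds for $\partial_t$. So $X\eta$ is $Xu$ times the bracket, which proves the first claim. Since $\delta$ kills the parameters, \eqref{eq:net} gives
\[
\delta u_j=\bw_j\cdot\delta\br+\sum_{i<j}w_{ji}\big(\sigma_i'(u_i)\delta u_i+\eta_i\big).
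\]
Also $\nabla u_j=\bw_j+\sum_{i<j}w_{ji}\sigma_i'(u_i)\nabla u_i$, and \eqref{eq:chain} follows by induction on $j$.
\end{proof}

The next lemma eliminates the $\eta_j$ by an operator of controlled order. Put
\[
\ell=\tfrac12N(N+5).
\]

\begin{lemma}\label{lem:symbol}
Let $n\le N$, and let $X_1,\dots,X_n$ be nonzero vector fields with $X_j\eta_j=0$. Let $\omega=\sum_{j\le n}Q_j\eta_j$ with $Q_j\in\cD_2$. Then there is a form $G$ of degree at most $N$, dividing a power of $\widehat X_1\cdots\widehat X_n$, such that $I(\omega)$ contains every form of degree $\ell$ divisible by $G$.
\end{lemma}

\begin{proof}
If $n=0$, take $G=1$. Otherwise, we may replace the $\eta_j$ by the standard generators of $M=\bigoplus_j\cD/\cD X_j$. Indeed, a homomorphism sends these generators to the $\eta_j$, and a homomorphism can only enlarge $I(\omega)$.

\emph{Growth of $\cD_k\omega$.} Choose a vector field $Y$ parallel to no $X_j$. The powers of $\widehat Y$ are a basis of $\cF[\xi,\zeta]/(\widehat X_j)$. Hence the elements $Y^i\eta_j$ with $i\le k$ and $j\le n$ are a basis of $M_k=\sum_j\cD_k\eta_j$. Put $M'_k=\cD\omega\cap M_k$. For an element of $M'_k$, take its vector of coefficients of $Y^k\eta_1,\dots,Y^k\eta_n$, and let $V_k\subset\cF^n$ be the space of these vectors. Applying $Y$ shows $V_k\subset V_{k+1}$. So $V_k$ is constant from some index $k_1$ on, of dimension $e\le n$. Therefore $\dim M'_k=\sum_{i\le k}\dim V_i$ is at most $e(k+1)$, and equals $ek+O(1)$.

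The finite-dimensional space $M'_{k_1}$ lies in $\cD_{k_2}\omega$ for some $k_2$. For $k>k_1$, every element of $M'_k$ agrees modulo $M'_{k-1}$ with $Y^{k-k_1}\mu$ for some $\mu\in M'_{k_1}$. Induction gives the second of the inclusions
\begin{equation}\label{eq:incl}
\cD_k\omega\subset M'_{k+2},\qquad M'_k\subset\cD_{k+k_2}\omega ,
\end{equation}
and the first holds because $\omega\in M_2$. Consequently
\begin{equation}\label{eq:growth}
\dim\cD_k\omega\le e(k+3),\qquad \dim\cD_k\omega=ek+O(1).
\end{equation}

\emph{The form $G$.} By \eqref{eq:hilb} and \eqref{eq:growth}, $I(\omega)\neq0$. Let $G$ be the greatest common divisor of its forms. Binary forms with no common factor generate all forms of large degree. Hence $h(i)=\deg G$ for large $i$, and so $\deg G=e$. For $i<e$ we have $h(i)=i+1$. For $i\ge e$ we have $h(i)\ge e$, with equality exactly when $I(\omega)$ contains all multiples of $G$ of degree $i$. If equality holds in one such degree, it holds in all larger degrees.

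Suppose $h(\ell)>e$. Then $h(i)\ge e+1$ for $e\le i\le\ell$, and \eqref{eq:growth} yields
\[
\tfrac12e(e+1)+(e+1)(\ell-e+1)\le e(\ell+3).
\]
This simplifies to $\ell+1\le\frac12e(e+5)$, contradicting $e\le N$. Hence $h(\ell)=e$.

\emph{The factors of $G$.} Let $T=X_1\cdots X_n$. Operators commute up to terms of lower order, and $X_j\eta_j=0$, so $TM_k\subset M_{k+n-1}$. For $q=k_2+3$, \eqref{eq:incl} gives
\[
T^q\omega\in M'_{q(n-1)+2}\subset\cD_{qn-1}\omega .
\]
Thus $\widehat T^{\,q}\in I(\omega)$, and $G$ divides $\widehat T^{\,q}$.
\end{proof}

Let $Z$ be a nonzero vector field. We call $\omega\in\Omega$ \emph{$Z$-small} if $I(\omega)$ contains a form of degree $\ell$ that is not divisible by $\widehat Z$. We say that neuron $j\le N$ is \emph{aligned} with $Z$ if $Zu_j=0$ and $(\partial_su_j,\partial_tu_j)\ne(0,0)$.

\begin{lemma}\label{lem:dich}
A) If no neuron is aligned with $Z$, then $Q(\nabla f\cdot\delta\br)$ is $Z$-small for every $Q\in\cD_2$.

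B) If $j$ is the first neuron aligned with $Z$, then $Q(\delta u_j-\nabla u_j\cdot\delta\br)$ is $Z$-small for every $Q\in\cD_2$.
\end{lemma}

\begin{proof}
If neuron $i$ is not aligned, there is a nonzero vector field $X_i$, not parallel to $Z$, with $X_iu_i=0$. We may take $(\partial_tu_i)\partial_s-(\partial_su_i)\partial_t$ if this is nonzero, and any field not parallel to $Z$ otherwise. Apply Lemma \ref{lem:symbol} to $Q$ times \eqref{eq:chain}. In case A) we use $j=N+1$, for which $\delta u_j=0$ by \eqref{eq:hyp}. The resulting $G$ is not divisible by $\widehat Z$ and has degree at most $\ell$. So it has a multiple of degree $\ell$ that is not divisible by $\widehat Z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dev}}\label{sec:pfdev}

Use the parameterization \eqref{eq:dev} and $Z=\partial_t$. We have $\delta\varphi=t\,\delta a+\delta b$, and
\[
\partial_s\br=-\varphi_{ss}\,(1,0,s),\qquad
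\delta\br=(-\partial_s\delta\varphi,\ 0,\ \delta\varphi-s\,\partial_s\delta\varphi).
\]
For $u$ among $u_1,\dots,u_{N+1}$, put $\alpha=\nabla u\cdot(0,0,1)$ and $\beta=\nabla u\cdot(1,0,s)$. Then
\begin{equation}\label{eq:var}
\partial_su=-\varphi_{ss}\beta,\qquad
\nabla u\cdot\delta\br=\alpha\,(t\,\delta a+\delta b)-\beta\,(t\,\delta a'+\delta b').
\end{equation}
Let $E_k$ be the $\cF$-span of all $\delta a^{(i)},\delta b^{(i)}$ with $i\le k$, and $E_{-1}=0$. By (F2), $\partial_t$ kills these generators and $\partial_s$ raises $i$ by one. In particular $\partial_tE_k\subset E_k$ and $\partial_sE_k\subset E_{k+1}$.

We claim that there are $\epsilon\in\{0,1\}$, a pair $(A,B)\in\cF^2\setminus\{0\}$ and a $Z$-small element $\omega$ with
\begin{equation}\label{eq:lead}
\omega\equiv A\,\delta a^{(\epsilon)}+B\,\delta b^{(\epsilon)}\pmod{E_{\epsilon-1}}.
\end{equation}

\textbf{A)} Suppose no neuron is aligned, and take $u=f$. Then $\beta=0$ by \eqref{eq:var}. Also $\alpha\ne0$, because $\nabla f(\bp)$ is a nonzero multiple of the normal $(s_0,a(s_0),-1)$. By Lemma \ref{lem:dich}, $\omega=t\,\delta a+\delta b$ is $Z$-small.

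\textbf{B)} Otherwise let $u$ belong to the first aligned neuron. Then $\partial_tu=0$ and $\partial_su\ne0$, so $\beta\ne0$ and $\partial_t\delta u=0$. By Lemma \ref{lem:dich} with $Q=\partial_t$, the element
\[
\omega=-\partial_t(\nabla u\cdot\delta\br)\equiv \partial_t(t\beta)\,\delta a'+(\partial_t\beta)\,\delta b'\pmod{E_0}
\]
is $Z$-small. Its two coefficients cannot both vanish, since $\partial_t(t\beta)-t\,\partial_t\beta=\beta$. This proves the claim.

As $\widehat Z=\zeta$, the element $\omega$ is killed by an operator $\partial_s^\ell+Q'$, where each term of $Q'$ contains fewer than $\ell$ factors $\partial_s$. Apply this operator to \eqref{eq:lead}, and then apply powers of $\partial_s$. We obtain
\[
A\,\delta a^{(k)}+B\,\delta b^{(k)}\in E_{k-1}\qquad\text{for all }k\ge\ell+1 .
\]
So $\dim E_k/E_{k-1}$ is at most $1$ for $k\ge\ell+1$, and it is at most $2$ for every $k$. Hence $\dim E_m\le m+\ell+2$. Since $\td\cF_0\le n_w+2$, (F1) gives
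\[
\td\{a^{(i)},b^{(i)}:i\le m\}\le m+\ell+n_w+4=m+N^2+7N+8\le m+(N+4)^2 .
\]
Passing to constant terms proves \eqref{eq:devbound}. \qed

\subsection{Proof of Corollary \ref{cor:dev}}

\textbf{a)} The $2m+2$ coefficients lie in the field generated by $s_0$ and the numbers in \eqref{eq:devbound}. Thus $2m+1\le m+(N+4)^2$.

\textbf{b)} The functions $a^{(i)},b^{(i)}$ are algebraically independent over $\Q$, because their values at one point are. By analyticity, so are their Taylor series at any $s_0$. Theorem \ref{thm:dev} would give $2m+2\le m+(N+4)^2$ for all $m$.

\textbf{c)} Since $\Gamma''>0$ on $(0,\infty)$, we have $\varphi_{ss}>0$ for $s,t>0$. Let $\psi=\Gamma'/\Gamma$. The $2m$ functions $\psi^{(i)}(s)$ and $\psi^{(i)}(s+\frac12)$, $i<m$, lie in the field generated by $a^{(i)},b^{(i)}$, $i\le m$. It suffices to show that they are algebraically independent, since Theorem \ref{thm:dev} would then give $m\le(N+4)^2$ for all $m$.

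Call these functions $y_1,\dots,y_{2m}$. They satisfy $y_i(s+1)=y_i(s)+r_i(s)$, where the $r_i$ are the derivatives of $1/s$ and $1/(s+\frac12)$ of order less than $m$. Suppose they satisfy a nonzero relation $P\in\R(s)[Y_1,\dots,Y_{2m}]$. Choose $P$ with least leading monomial in the graded lexicographic order, and with leading coefficient $1$. The polynomial $P(s+1,Y+r(s))$ is a relation with the same leading term, so it equals $P$.

This invariance passes to partial derivatives in $Y$. One of them has degree exactly one, say $\sum_ic_i(s)Y_i+g(s)$. Invariance makes the rational functions $c_i$ periodic, hence constant, and gives
\[
\sum_ic_ir_i(s)=g(s)-g(s+1).
\]
In at least one of the sets $\mathbb Z$ and $\frac12+\mathbb Z$, the left side has exactly one pole. In each of these sets the right side has either no pole or at least two, as one sees from the leftmost and rightmost poles of $g$ there. This is a contradiction. \qed

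\subsection{Proof of Theorem \ref{thm:high}}

If each of $a_2,\dots,a_{d-1}$ satisfies an algebraic differential equation, only $b$ can contribute, and we are done. Suppose that $a_i$ satisfies none. For $j\notin\{1,i,d\}$, fix $x_j=c_j$ with $c_j$ near the $j$th coordinate of the given point. This slice of the hypersurface is a developable surface in 3D with profile
\[
(a_i,\ b_c),\qquad b_c=b+\sum_{j\notin\{1,i,d\}}c_ja_j .
\]
The restricted network produces it, since $\partial f/\partial x_d\ne0$. By Theorem \ref{thm:dev} with $m$ large, $a_i$ and $b_c$ are differentially dependent. Hence $b_c$ is differentially algebraic over the differential field generated by $\R$ and $a_i$. The elements with this property form a field \cite[Chapter II]{Kolchin}. As $(c_j)$ ranges over an open set, that field contains $b$ and all the $a_j$. So the differential transcendence degree is one. \qed

\subsection{Proof of Proposition \ref{prop:tight}}

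\textbf{a)} Take $f=x_d-h(x_1)$.

\textbf{b)} On the surface, $x=\tau+\theta$ and $y=\tau^2+2\tau\theta$. Thus $\theta=\sqrt{x^2-y}$ and $\tau=x-\theta$. Take $f=z-h(\tau)-\theta h'(\tau)$. The six neurons compute $x^2$, $\theta$, $h(\tau)$, $h'(\tau)$ and $(\theta\pm h'(\tau))^2$, and $f_z=1$.

\textbf{c)} The discriminant of $sx+a(s)y+b(s)-z$ with respect to $s$ is a nonzero polynomial in $x,y,z$ of degree at most $n=2m-2$, and it vanishes on the surface. Let $f$ be a nonzero polynomial of least degree with $f\circ\br=0$. By minimality, the polynomial map $(\nabla f)\circ\br$ is not identically zero, so it is nonzero on a dense open set. Choose $\binom{n+2}{2}<2m^2$ linear forms whose $n$th powers span the ternary forms of degree $n$. Differentiation shows that their lower powers span the forms of each lower degree. So $f$ is a sum of one univariate polynomial in each of these linear forms.

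\textbf{d)} Let $t_j=u_j(\bp)$. Let $\chi$ be a smooth cutoff with small support that equals $1$ near $0$. Put
\[
\sigma(t)=t+\varepsilon\sum_{j=1}^N\chi(t-j)\,\sigma_j(t_j+t-j).
\]
Then $\sigma'>0$ for small $\varepsilon>0$. Since $\sigma(t)=t$ near $0$, a neuron with a suitable bias copies any quantity to the next layer, up to a known constant. Near $\bp$ we also have $\sigma(j+u_j-t_j)-\sigma(u_j-t_j)=j+\varepsilon\sigma_j(u_j)$. So $N$ layers can compute $\sigma_1(u_1),\dots,\sigma_N(u_N)$ in turn, while copying the input and all earlier values. \qed

\subsection{Proof of Theorem \ref{thm:const}}\label{sec:pfconst}

Use $(s,t)=(x,y)$ and $\br=(x,y,z(x,y))$, and put $\nu=\delta z$. Then $\delta\br=(0,0,\nu)$ and $\nabla f\cdot\delta\br=f_z\nu$, where $f_z\ne0$. Applying $\delta$ to \eqref{eq:K} or \eqref{eq:H} gives $P\nu=0$, for a second-order operator with respective symbol
\[
\widehat P=z_{yy}\xi^2-2z_{xy}\xi\zeta+z_{xx}\zeta^2
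\quad\text{or}\quad
\widehat P=(1+z_y^2)\xi^2-2z_xz_y\xi\zeta+(1+z_x^2)\zeta^2 .
\]
We will prove that
\begin{equation}\label{eq:goal}
I(\nu)\ \text{contains all forms of degree }\ell+3 .
\end{equation}
This suffices. Since $\widehat P\in I(\nu)$, we have $h(i)\le2$ in \eqref{eq:hilb}, and so $\dim\cD\nu\le2\ell+5$. The space $\cD\nu$ is spanned by the $\delta(\partial_x^i\partial_y^jz)$. By (F1), the Taylor series of all derivatives of $z$ then have
\[
\td\le(2\ell+5)+(n_w+3)=\tfrac12(3N^2+19N+24)\le2(N+3)^2 ,
\]
and the same bound follows for their constant terms.

\medskip
\textbf{a) Constant mean curvature, or $K>0$.} The discriminant of $\widehat P$ is a real power series with negative constant term, so it is minus a nonzero square. The field $\cF$ can be ordered, as it embeds in a field of iterated Laurent series over $\cR$. Hence $\widehat P$ is irreducible over $\cF$.

By Lemma \ref{lem:chain}, $\nu$ is an $\cF$-linear combination of $\eta_1,\dots,\eta_N$, each of which is killed by a nonzero vector field. The form $G$ given by Lemma \ref{lem:symbol} is a product of linear forms, so it is coprime to $\widehat P$. Two coprime binary forms of degrees $2$ and $e$ generate all forms of degree at least $e+1$. As $\ell\ge N+1$, every form of degree $\ell$ is a multiple of $\widehat P$ plus a multiple of $G$. Both lie in $I(\nu)$, and \eqref{eq:goal} follows.

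\medskip
\textbf{b) $K=-\kappa^2<0$.} A rotation of the $(x,y)$-plane with rational entries changes neither $N$ nor the field generated by the derivatives of $z$. So we may assume $z_{xx}(x_0,y_0)\ne0$. Let $\lambda\ne\tilde\lambda$ be the two power series solving
\begin{equation}\label{eq:asym}
z_{xx}\lambda^2+2z_{xy}\lambda+z_{yy}=0 .
\end{equation}
The fields $Z=\partial_y+\lambda\partial_x$ and $\tilde Z=\partial_y+\tilde\lambda\partial_x$ are the asymptotic directions. After division by $z_{xx}$,
\[
P=\tilde ZZ+P_1,\qquad P_1\in\cD_1 .
\]
Put $\rho=z_{xy}+\lambda z_{xx}$. By \eqref{eq:K} and \eqref{eq:asym}, $\rho^2=\kappa^2W^2$. We choose the sign of $\kappa$ so that $\rho=\kappa W$.

\emph{Step 1: $Z\lambda\ne0$.} This is the classical fact that $S$ is not ruled, which we check for formal series. By \eqref{eq:asym}, $Zz_x=\rho$ and $Zz_y=-\lambda\rho$. Suppose $Z\lambda=0$. Then $\mu=z_y+\lambda z_x$ also satisfies $Z\mu=0$. Differentiating these two equations in $x$ gives
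\[
Z\lambda_x=-\lambda_x^2,\qquad Z\mu_x=-\lambda_x\mu_x .
\]
Since $\rho=\mu_x-\lambda_xz_x$, it follows that $Z\rho=-2\lambda_x\rho$. On the other hand, $\rho=\kappa W$ gives $Z\rho=2\kappa\rho(z_x-\lambda z_y)$. Thus $\lambda_x=-\kappa(z_x-\lambda z_y)$. Applying $Z$ once more, we find $\lambda_x^2=\kappa^2W(1+\lambda^2)$. Therefore
\[
0=W(1+\lambda^2)-(z_x-\lambda z_y)^2=1+\lambda^2+\mu^2 ,
\]
which is false at $(x_0,y_0)$.

\emph{Step 2: $I(\nu)$ contains a form of degree $\ell+2$ not divisible by $\widehat Z$.} If no neuron is aligned with $Z$, then $\nu$ is $Z$-small by Lemma \ref{lem:dich}. We multiply the resulting form by $\xi^2$.

Otherwise let $u$ belong to the first aligned neuron. Then $Zu=0$ and $\partial_xu\ne0$, where $\partial_x$ is the derivation of $\cF$. Let $g$ be the third component of $\nabla u$, and put $\omega=\delta u-g\nu$. Applying $\delta$ to $Zu=0$ and to \eqref{eq:asym} gives
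\begin{gather*}
Z\delta u=-(\partial_xu)\,\delta\lambda,\\
-2\rho\,\delta\lambda=(\lambda^2\partial_x^2+2\lambda\partial_x\partial_y+\partial_y^2)\nu=\big(Z^2-(Z\lambda)\partial_x\big)\nu .
\end{gather*}
With $\beta=2\rho/\partial_xu$, these combine to
\[
\beta Z\omega=L\nu,\qquad L=Z^2-(Z\lambda)\partial_x-\beta gZ-\beta\,(Zg).
\]
Consider the operator $R=\tilde ZL-ZP$. Since $P\nu=0$, we have $R\nu=\tilde Z(\beta Z\omega)$, which is $Z$-small by Lemma \ref{lem:dich}. The third-order terms of $R$ cancel:
\[
R=[\tilde Z,Z]\,Z-\tilde Z\circ\big((Z\lambda)\partial_x+\beta gZ+\beta\,(Zg)\big)-ZP_1 .
\]
Modulo $\widehat Z=\zeta+\lambda\xi$, the second-order symbol of $R$ is therefore
\[
-(Z\lambda)\,\xi\,(\zeta+\tilde\lambda\xi).
\]
By Step 1 and $\lambda\ne\tilde\lambda$, this is not divisible by $\widehat Z$. Let $Q$ be an operator of order $\ell$ that kills $R\nu$ and whose symbol is not divisible by $\widehat Z$. Then $\widehat Q\widehat R$ is the required form.

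\emph{Step 3.} Let $F$ be the form from Step 2, and let $\tilde F$ be the one obtained by exchanging $\lambda$ and $\tilde\lambda$. The forms $F\cdot(\zeta+\tilde\lambda\xi)$ and $\tilde F\cdot(\zeta+\lambda\xi)$ lie in $I(\nu)$. Each vanishes at exactly one of the two projective zeros of $\widehat P$, and not at the same one. So they span the two-dimensional space of forms of degree $\ell+3$ modulo $\widehat P$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor:const}}

Suppose a network produces the graph at some point. By Theorem \ref{thm:const}, the Taylor series of $z,\partial_xz,\partial_x^2z,\dots$ at that point satisfy a nonzero polynomial relation over $\Q$. By analyticity it holds on the whole disc. Setting $y=0$ gives an algebraic differential equation for $\Gamma$. H\"older's theorem \cite{Holder} states that there is none. \qed

\subsection{Proof of Theorem \ref{thm:contact}}

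Suppose that such a network exists for every $k$. Describe each one by its parameters and the Taylor coefficients of $\sigma_j$ at $u_j(\bp)$, $j\le N$. Each Taylor coefficient of $f\circ\br$, and each component of $\nabla f(\bp)$, is a fixed real polynomial in finitely many of these numbers.

Let $\cR$ be the ultrapower of $\R$ over a nonprincipal ultrafilter on the indices $k$. It is an ordered field containing $\R$. The sequence of networks defines a formal $N$-neuron network over $\cR$. It satisfies \eqref{eq:hyp}, because each coefficient of $f\circ\br$ vanishes for all large $k$, while $|\nabla f(\bp)|^2>0$ for all $k$. Subsections \ref{sec:lin}, \ref{sec:pfdev} and \ref{sec:pfconst} were carried out over $\cR$. They bound the transcendence degree of the real Taylor series of $S$, and the proofs of the two corollaries show that $S$ violates those bounds.

Finally, suppose a network with $C^k$ activations produces $S$ at $\bp$, where we may take $k\ge1$. Replace each activation by its Taylor polynomial of degree $k$. This gives a smooth network with the same derivatives at $\bp$ up to order $k$, which has just been excluded. \qed

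\section{Conclusion and future work}

We have determined how many arbitrary functions a decision boundary of prescribed curvature can carry. The answer is one for developable hypersurfaces in every dimension $d\ge3$. It is zero for surfaces in 3D with nonzero constant Gaussian curvature or with constant mean curvature. Hence no extension of the conditions of \cite{LiuShen} can cover all of these surfaces, whatever smooth activations are used.

Three problems remain. The first is to close the gap between $\sqrt m-4$ and $2m^2$ for polynomial profiles. The second is to bound the order $k$ in Theorem \ref{thm:contact} explicitly, as a step towards lower bounds for approximation. The third concerns activations that are only twice differentiable. They are allowed in \cite{LiuShen}, but our proofs do not cover them.

\end{document}
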